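# The Bias of Additive Composition: A Short Proof of the Sharp Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive composition represents a two-word phrase by the average of two word vectors. Tian, Okazaki and Inui (2017) stated an asymptotic bound on its bias in terms of collocation strength. In this article we show that their bound is false as stated, and we give a short proof of the best bound that their hypotheses imply. The proof counts the coordinates above a threshold and applies one inequality for concave functions. It recovers the original inequality for exactly those collocation strengths at which that inequality is valid. These include every phrase that accounts for at most one seventh of the tokens of one of its words. For strong collocations, the worst-case bias has the order of the square root of the bound originally claimed.

**Keywords:** compositional distributional semantics · additive composition · bias · Zipf's law · heavy tails

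## 1 Introduction

The bias of a method is the error that remains when data are unlimited. For additive composition (Landauer and Dumais, 1997; Mitchell and Lapata, 2010), it is the distance $\mathcal B_n$ between the distributional vector of a phrase and the average of the vectors of its two words, as the lexicon size $n$ grows.

Tian, Okazaki and Inui (2017), hereafter TOI, set up a probabilistic model for this distance. Let $\pi_1,\pi_2$ be the fractions of the tokens of the two words that occur outside the phrase. The main theorem of TOI asserts that

$$
\mathcal B_n^2\le \Psi(\pi_1,\pi_2)+o_P(1),\qquad
\Psi(\pi_1,\pi_2):=\frac{(\pi_1+\pi_2)^2+\pi_1^2+\pi_2^2}{4},
\tag{1}
$$

where $o_P(1)$ tends to $0$ in probability.

**We do not prove (1) at full strength, because it is false.** For $\pi_1=\pi_2=1/10$ it asserts a squared bias of at most $0.015$. We exhibit a model satisfying all its hypotheses in which the squared bias converges to a number of at least $0.05$. We prove instead the optimal bound under the same hypotheses, and deduce (1) wherever it is true.

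In Sections 2.1–2.3 we describe the model and state the sharp bound (Theorem 1). In Section 2.4 we prove two short lemmas, and in Section 2.5 we obtain the bound from them by concavity. These two sections are the whole proof of the upper bound. They use no uniform integrability, no linearization and no lemma of TOI. In Section 2.6 we construct a model that attains the bound.

There are two applications.

1. We determine when (1) is valid. It holds if $\min(\pi_1,\pi_2)\ge 3/5$ or $\max(\pi_1,\pi_2)\ge 6/7$, and it fails if $0<\max(\pi_1,\pi_2)\le 1/3$ (Section 3.1).
2. We locate the error in the original argument (Section 3.2).

Section 4 discusses related work and Section 5 concludes. Numbered statements of TOI are cited from the arXiv version.

## 2 Theory

### 2.1 Notation and Word Vectors

**Notation 1.** The $i$-th most frequent of $n$ words has probability $p_{i,n}$. Its probability in the context of a target $\Upsilon$ is $p^\Upsilon_{i,n}\ge0$. For randomly chosen words $S,T$ there are three *component targets*:

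- $\Upsilon_0$ is the unordered phrase $\{ST\}$;
- $\Upsilon_1$ consists of the tokens of $T$ not adjacent to $S$ (TOI's $S/T\backslash S$);
- $\Upsilon_2$ consists of the tokens of $S$ not adjacent to $T$ (TOI's $T/S\backslash T$).

The weights $\pi_1,\pi_2\in[0,1]$ are the shares of $\Upsilon_1$ in $T$ and of $\Upsilon_2$ in $S$, so that

$$
p^T_{i,n}=\pi_1p^{\Upsilon_1}_{i,n}+(1-\pi_1)p^{\Upsilon_0}_{i,n},\qquad
p^S_{i,n}=\pi_2p^{\Upsilon_2}_{i,n}+(1-\pi_2)p^{\Upsilon_0}_{i,n}.
\tag{2}
$$

The weights may be random, and may depend on $n$ and on the other variables.

**Definition 2.** Let $F(x)=x^\lambda/\lambda$, or $F(x)=\ln x$ if $\lambda=0$. The *natural vector* of a target and the *bias* are

$$
\mathbf w^\Upsilon_n:=c_n\bigl(F(p^\Upsilon_{i,n}+1/n)-a^\Upsilon_n-b_{i,n}\bigr)_{1\le i\le n},\qquad
\mathcal B_n:=\bigl\|\mathbf w^{\Upsilon_0}_n-\tfrac12(\mathbf w^S_n+\mathbf w^T_n)\bigr\|.
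$$

The shift $a^\Upsilon_n$ makes the entries sum to zero. The constants $b_{i,n}$ and $c_n>0$ make $\mathbb E\,\mathbf w_n^{\Upsilon_0}=\mathbf 0$ and $\mathbb E\|\mathbf w_n^{\Upsilon_0}\|=1$. This is TOI's normalization, with averages over phrases written as expectations. Their proof switches to $a_n^\Upsilon=0$, and we allow that convention too.

**Notation 3.** Put

$$
f(x):=F(1+x)-F(1)=\int_0^x(1+u)^{\lambda-1}\,du,\qquad f_s(x):=f(sx).
$$

Let $\mathbf f^\Upsilon:=\bigl(f(np^\Upsilon_{i,n})\bigr)_i$, and write $\mathbf f^j:=\mathbf f^{\Upsilon_j}$ and $\boldsymbol\mu^j:=\mathbb E\,\mathbf f^j$. Let $J$ be the orthogonal projection onto constant vectors, or $J=0$ under the convention $a^\Upsilon_n=0$.

Since $F(p+1/n)=F(1/n)+n^{-\lambda}f(np)$, we have

$$
\mathbf w_n^\Upsilon=\gamma_n(1-J)(\mathbf f^\Upsilon-\boldsymbol\mu^0),\qquad \gamma_n:=c_nn^{-\lambda}.
\tag{3}
$$

Throughout, $\lambda<1/2$. The function $f$ is increasing and concave, with $f(0)=0$. Hence, for $x,y\ge0$ and $0\le s\le1$,

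$$
sf(x)\le f(sx),\qquad f(x+y)\le f(x)+f(y),\qquad 0\le xf'(x)\le f(x).
\tag{4}
$$

Put $\theta_0:=\max(\lambda,1/4)<1/2$. Comparing derivatives gives

$$
f(x)\le x^\theta/\theta\qquad(\theta_0\le\theta\le1).
\tag{5}
$$

### 2.2 Practical Meaning of the Sharp Bound

**Definition 4.** Let $\langle h,k\rangle_*:=\int_0^\infty h(x)k(x)\,x^{-2}dx$, with norm $\|\cdot\|_*$. Put $I:=\|f\|_*^2$, which is finite by (5). Define

$$
g:=f-\tfrac12\bigl(f_{1-\pi_1}+f_{1-\pi_2}\bigr),\qquad
\Phi(\pi_1,\pi_2):=\frac{\|g\|_*^2}{I}+\frac{\pi_1+\pi_2}{4}.
$$

We will show that $\Phi$ is the worst-case limit of the squared bias. Its first term measures what the words lose of the contexts of the phrase. Its second term measures what they gain from other contexts.

By (4), $0\le g\le\frac12(\pi_1+\pi_2)f$. Therefore

$$
\frac{\pi_1+\pi_2}{4}\le\Phi(\pi_1,\pi_2)\le\frac{(\pi_1+\pi_2)^2+\pi_1+\pi_2}{4}.
\tag{6}
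$$

The right side is $\Psi$ with $\pi_1^2+\pi_2^2$ replaced by $\pi_1+\pi_2$. So TOI's qualitative conclusion survives: the bias vanishes as the collocation becomes exclusive. The guaranteed rate is $\sqrt{\pi_1+\pi_2}$, rather than $\pi_1+\pi_2$.

The exponent comes from a change of variables:

$$
\|f_s\|_*^2=sI\qquad(s\ge0).
\tag{7}
$$

### 2.3 Assumptions and Formal Statement

The hypotheses of TOI's theorem are the following.

- **(A)** $p_{i,n}\cdot i\ln n\to1$ as $n\to\infty$.
- **(B1)** For each $n$ and $j\in\{0,1,2\}$, the variables $p^{\Upsilon_j}_{i,n}$, $1\le i\le n$, are independent.
- **(B2)** There are $\xi,\beta>0$ such that each ratio $X=p^{\Upsilon_j}_{i,n}/p_{i,n}$ satisfies $\mathbb P(X\ge x)=\xi/x$ for $x\ge\beta$.
- **(C1)** For each $i,n$, the variables $p^{\Upsilon_1}_{i,n}$ and $p^{\Upsilon_2}_{i,n}$ are independent.
- **(C2)** For each $i,n$ and $j\in\{1,2\}$, the variables $F(p^{\Upsilon_j}_{i,n}+1/n)$ and $F(p^{\Upsilon_0}_{i,n}+1/n)$ are positively correlated.
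- **(D)** $\mathbb E[F(X)^2]<\infty$.

**Theorem 1.** *Let $\lambda<1/2$.*

*(a) Under (A), (B1), (B2) and (C1),*

$$
\mathcal B_n^2\le\Phi(\pi_1,\pi_2)+o_P(1).
$$

*(b) For any constants $\pi_1,\pi_2\in[0,1]$, there is a model satisfying all of (A)–(D) in which $\mathcal B_n^2\to\Phi(\pi_1,\pi_2)$ in probability.*

*Remark 1.* Under (B2), condition (D) forces $\int^\infty F(x)^2x^{-2}dx<\infty$, that is, $\lambda<1/2$. Part (a) therefore assumes less than TOI's theorem does.

*Remark 2.* We read (A) uniformly in $1\le i\le n$, as TOI do in their Equation (7) and Lemma 2. Also as in their calculations, the $p^\Upsilon_{i,n}$ are nonnegative random variables with no constraint on their size or sum. An exact power tail requires this. Remark 3 shows that values above $1$ play no role.

### 2.4 Where does the norm come from?

Put

$$
m:=\frac n{\ln n},\qquad Q:=m\ln\ln n,\qquad q_i:=np_{i,n},\qquad v^j_i:=np^{\Upsilon_j}_{i,n}.
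$$

By (A), $q_i\sim m/i$ uniformly in $i$. We take $n$ large enough that $q_i\le2m/i$ and $Q\ge m$. The letter $C$ denotes constants depending only on $\lambda,\xi,\beta$.

Call a continuously differentiable function $h$ on $[0,\infty)$ *admissible* if $|h(x)|\le f(x)$ and $|xh'(x)|\le f(x)$. By (4), both $f_s(x)$ and $xf_s'(x)$ lie in $[0,f(x)]$ for $0\le s\le1$. Hence these $f_s$ are admissible, and so is $g$.

**Lemma 1.** *For each $j$ there are random variables $\Delta_n$ with $\mathbb E\Delta_n\to0$ such that, simultaneously for all admissible $h$,*

$$
\Bigl|\frac1Q\sum_{i=1}^nh(v^j_i)^2-\xi\|h\|_*^2\Bigr|\le\Delta_n.
$$

*Proof.* For $u>0$ let $N(u):=\#\{i:v^j_i\ge u\}$ and $k:=2\beta m/u$. If $i>k$ then $u/q_i\ge\beta$, so $\mathbb P(v^j_i\ge u)=\xi q_i/u$ by (B2). Thus

$$
0\le \mathbb EN(u)-\frac\xi u\sum_{k<i\le n}q_i\le k.
$$

We have $n/k=u\ln n/(2\beta)$. For fixed $u$, the sum is therefore asymptotic to $m\ln\ln n=Q$, while $k=o(Q)$. For every $u$, the sum is at most $2m\bigl(1+\ln^+(n/k)\bigr)$. Consequently

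$$
\frac{\mathbb EN(u)}Q\to\frac\xi u,\qquad \frac{\mathbb EN(u)}Q\le C\,\frac{1+\ln^+u}{u}.
$$

By (B1), $\operatorname{Var}N(u)\le\mathbb EN(u)$. Since $Q\to\infty$, it follows that $\mathbb E|N(u)/Q-\xi/u|\to0$ for each $u$. Define

$$
\Delta_n:=\int_0^\infty\Bigl|\frac{N(u)}Q-\frac\xi u\Bigr|\,\frac{2f(u)^2}u\,du.
$$

The function $(1+\ln^+u)f(u)^2/u^2$ is integrable, by (5) with $\theta=1$ near $0$ and $\theta=\theta_0$ near infinity. So $\mathbb E\Delta_n\to0$ by dominated convergence.

Finally, an admissible $h$ satisfies $|(h^2)'(u)|\le2f(u)^2/u$, and

$$
\sum_ih(v_i^j)^2=\int_0^\infty(h^2)'(u)N(u)\,du,\qquad
\|h\|_*^2=\int_0^\infty(h^2)'(u)\,\frac{du}u.
$$

The second identity is integration by parts, since $h(u)^2/u$ vanishes at both ends. Comparing the two identities proves the lemma. ∎

The means are small on the scale $Q$.

**Lemma 2.** *For each $j$, $\|\boldsymbol\mu^j\|^2\le Cm=o(Q)$.*

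*Proof.* By (B2), $\mathbb EX^\theta\le C$ for $\theta\in\{\theta_0,3/4\}$. So (5) gives $\mathbb Ef(v_i^j)\le C(m/i)^\theta$ for both exponents. Therefore

$$
\|\boldsymbol\mu^j\|^2\le C\sum_{i\le m}(m/i)^{2\theta_0}+C\sum_{i>m}(m/i)^{3/2}\le Cm.\qquad∎
$$

**Corollary 3.** *We have $\gamma_n^2\sim1/(\xi IQ)$, and $\|\mathbf w_n^{\Upsilon_0}\|\to1$ in probability.*

*Proof.* By Cauchy–Schwarz and Lemma 2,

$$
\mathbb E\|J\mathbf f^j\|\le n^{-1/2}\sum_i\mathbb Ef(v_i^j)\le\|\boldsymbol\mu^j\|=o(\sqrt Q).
\tag{8}
$$

Thus $\|(1-J)(\mathbf f^0-\boldsymbol\mu^0)\|$ differs from $\|\mathbf f^0\|$ by $o(\sqrt Q)$ in $L^1$. Lemma 1 with $h=f$ gives $\|\mathbf f^0\|/\sqrt Q\to\sqrt{\xi I}$ in $L^1$. Both claims follow from (3) and $\mathbb E\|\mathbf w_n^{\Upsilon_0}\|=1$. ∎

Any other deterministic scale that makes the phrase norms tend to $1$, such as the one in TOI's Theorem 2, is asymptotic to $c_n$. It gives the same results.

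### 2.5 Proof of the Upper Bound and Its Interpretation

*Proof of Theorem 1(a).* By (3),

$$
\mathcal B_n=\gamma_n\|(1-J)\mathbf d\|\le\gamma_n\|\mathbf d\|,\qquad \mathbf d:=\mathbf f^0-\tfrac12(\mathbf f^S+\mathbf f^T).
$$

Fix $i$, and write $z,x,y$ for $v^0_i,v^1_i,v^2_i$. By (2),

$$
d_i=g(z)-\tfrac12(e_1+e_2),
$$

where

$$
\begin{aligned}
e_1&:=f\bigl(\pi_1x+(1-\pi_1)z\bigr)-f\bigl((1-\pi_1)z\bigr),\\
e_2&:=f\bigl(\pi_2y+(1-\pi_2)z\bigr)-f\bigl((1-\pi_2)z\bigr).
\end{aligned}
$$

By monotonicity and (4), $0\le e_1\le f(\pi_1x)$ and $0\le e_2\le f(\pi_2y)$. Also $g(z)\ge0$. The square of a difference of two nonnegative numbers is at most the sum of their squares, so

$$
d_i^2\le M_i+\tfrac12f(x)f(y),\qquad
M_i:=g(z)^2+\tfrac14f(\pi_1x)^2+\tfrac14f(\pi_2y)^2.
\tag{9}
$$

Apply Lemma 1 to $g$, $f_{\pi_1}$ and $f_{\pi_2}$. Random weights cause no difficulty, because $\Delta_n$ does not depend on $h$. With (7), we obtain

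$$
\frac1Q\sum_iM_i=\xi\Bigl(\|g\|_*^2+\frac{\pi_1+\pi_2}4I\Bigr)+o_P(1)=\xi I\,\Phi+o_P(1).
\tag{10}
$$

By (C1) and Lemma 2,

$$
\mathbb E\sum_if(v^1_i)f(v^2_i)=\boldsymbol\mu^1\cdot\boldsymbol\mu^2=o(Q).
$$

Markov's inequality now gives $\|\mathbf d\|^2/Q\le\xi I\,\Phi+o_P(1)$. Since $\Phi\le3/2$ by (6), Corollary 3 completes the proof. ∎

Lemma 1 says that the squared norm of a vector is carried by the coordinates where $np^\Upsilon_{i,n}$ has order one. Their number has order $Q$, a vanishing fraction of the lexicon. Independent targets seldom share such a coordinate, which removes the cross term in (9). Multiplying a target's probabilities by $\pi$ asymptotically multiplies the number of coordinates above each threshold by $\pi$. The squared norm is then also multiplied by $\pi$.

### 2.6 A Model that Attains the Bound

*Proof of Theorem 1(b).* Let $p_{i,n}:=1/(iH_n)$, where $H_n=\sum_{l\le n}1/l$. Then (A) holds. Let $(U_{0,i},U_{1,i},U_{2,i})$, $i\ge1$, be independent triples with density

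$$
1+\tfrac12(1-2u_0)\bigl[(1-2u_1)+(1-2u_2)\bigr]\quad\text{on }(0,1)^3.
$$

This density takes values in $[0,2]$. Set $p^{\Upsilon_j}_{i,n}:=p_{i,n}/U_{j,i}$, and define $p^S_{i,n},p^T_{i,n}$ by (2).

Each $U_{j,i}$ is uniform. So (B1) holds, (B2) holds with $\xi=\beta=1$, and (D) holds because $\lambda<1/2$. Integrating out $u_0$ gives (C1). The function $\phi(u):=F(p_{i,n}/u+1/n)$ is square integrable, decreasing and nonconstant. For $j=1,2$ we therefore have

$$
\operatorname{Cov}\bigl(\phi(U_{0,i}),\phi(U_{j,i})\bigr)=\frac12\Bigl(\int_0^1\phi(u)(1-2u)\,du\Bigr)^2>0,
$$

which is (C2).

It remains to reverse (9). Monotonicity gives $f(\pi_1x)-e_1\le f(z)$, and hence

$$
f(\pi_1x)^2-e_1^2\le2f(z)f(x).
$$

The same holds for $e_2$ with $\pi_2,y$ in place of $\pi_1,x$. Using $0\le g\le f$, we get

$$
d_i^2\ge g(z)^2-g(z)(e_1+e_2)+\tfrac14(e_1^2+e_2^2)
\ge M_i-\tfrac32f(z)\bigl(f(x)+f(y)\bigr).
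$$

Because the density is at most $2$, Lemma 2 gives

$$
\mathbb E\sum_if(v_i^0)\bigl(f(v_i^1)+f(v_i^2)\bigr)\le2\,\boldsymbol\mu^0\cdot(\boldsymbol\mu^1+\boldsymbol\mu^2)=o(Q).
$$

Together with (10) and the upper bound, this shows that $\|\mathbf d\|^2/Q\to\xi I\,\Phi$ in probability.

Finally, $|d_i|\le f(x)+f(y)+f(z)$, so (8) yields $\mathbb E\|J\mathbf d\|=o(\sqrt Q)$. By Corollary 3,

$$
\mathcal B_n^2=\gamma_n^2\bigl(\|\mathbf d\|^2-\|J\mathbf d\|^2\bigr)\to\Phi\quad\text{in probability}.\qquad∎
$$

*Remark 3.* Suppose each $p^{\Upsilon_j}_{i,n}$ is replaced by $\min(1,p^{\Upsilon_j}_{i,n})$. Then $N(u)$ is unchanged for $u\le n$ and can only decrease for $u>n$, and the means can only decrease. Both lemmas and both parts of the proof go through unchanged. The example is thus not an effect of "probabilities" larger than $1$.

## 3 Applications

### 3.1 When is the original bound valid?

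Theorem 1 reduces this question to comparing $\Phi$ with $\Psi$. The following estimate, proved in Appendix A, is uniform in $\lambda$.

**Lemma 4.** *Let $s_1\le s_2$ be the numbers $1-\pi_1$ and $1-\pi_2$ in increasing order. If $s_1>0$, then*

$$
4(\Psi-\Phi)\ge s_1\bigl[(2s_1-\ln s_1)+(4s_2-3\ln s_2)-6\bigr].
$$

**Corollary 5.** *Fix $\lambda<1/2$ and constant weights $\pi_1,\pi_2$. Inequality (1) holds in every model satisfying (A)–(D) if and only if $\Phi(\pi_1,\pi_2)\le\Psi(\pi_1,\pi_2)$. In particular:*

*(a) it holds if $\min(\pi_1,\pi_2)\ge3/5$ or $\max(\pi_1,\pi_2)\ge6/7$;*

*(b) it fails in some such model if $0<\max(\pi_1,\pi_2)\le1/3$.*

*Proof.* The equivalence is Theorem 1.

For (a), note that $2s-\ln s$ decreases on $(0,1/2]$, while $4s-3\ln s$ decreases on $(0,3/4]$ and has its minimum at $3/4$.

- If $0<s_1\le s_2\le2/5$, the bracket in Lemma 4 exceeds $1.71+4.34-6>0$.
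- If $0<s_1\le1/7$, it exceeds $2.23+3.86-6>0$.

The case $s_1=0$ follows because $\Phi$ is continuous, by dominated convergence.

For (b), $g$ is not identically zero, so

$$
\Psi\le\tfrac34(\pi_1^2+\pi_2^2)\le\tfrac14(\pi_1+\pi_2)<\Phi.\qquad∎
$$

For random weights, Theorem 1(a) gives (1) on the event $\{\Phi\le\Psi\}$. In terms of counts, the original bound is valid when the phrase accounts for at most $1/7$ of the tokens of one word, or at most $2/5$ of the tokens of each.

### 3.2 Where does the original argument fail?

TOI's Lemma 1(c) asserts uniform integrability of the variables $Y^2/\varphi$. In our notation, with $q=np_{i,n}$,

$$
Y=n^{-\lambda}\bigl(f(qX)-f(q\beta)\bigr),\qquad
\varphi\sim\beta^{1-2\lambda}n^{-2\lambda}q\quad(q\to0).
$$

Since $f$ is $1$-Lipschitz, $Y^2/\varphi\le Cq(X+\beta)^2$ for small $q$, and this tends to $0$ in probability. However, the event $\{qX\ge1\}$ has probability $\xi q$, so

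$$
\liminf_{q\to0}\mathbb E[Y^2/\varphi]\ge\xi\beta^{2\lambda-1}f(1)^2>0.
$$

The family is therefore not uniformly integrable.

Their Lemma 5 uses that assertion to discard the coordinates where $f$ is not nearly linear, and then moves the weights in (2) outside $F$. This produces the terms $\pi_1^2,\pi_2^2$ in (1), where (7) gives $\pi_1,\pi_2$. Their conclusion that the phrase norms converge is correct, and Corollary 3 supplies a proof.

## 4 Related Work

The closest work is TOI. The model, the decomposition (2) and the role of $\lambda<1/2$ are theirs. So are the observations that rare context words dominate the norm and that the non-shared parts of two words are nearly orthogonal. We know of no earlier correction or alternative proof of their theorem.

The counting function in Lemma 1 is the tail empirical measure of extreme value theory, and integrating against it is a standard technique (Resnick, 2007). Einmahl, de Haan and Zhou (2016) and Einmahl and He (2023) develop much finer limit theory for such counts with non-identically distributed observations. We needed only a first-order statement and proved it directly. The density in Section 2.6 belongs to the Farlie–Gumbel–Morgenstern family (see Nelsen, 2006), a classical source of positive correlation without tail dependence.

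Other accounts of additivity start from a latent-variable model (Arora et al., 2016) or from paraphrase relations (Gittens et al., 2017; Allen and Hospedales, 2019). Naito et al. (2021) linearize a mixture similar to (2), under an explicit assumption that pointwise mutual information is small. That regime differs from the heavy-tailed one studied here.

## 5 Conclusion

Under TOI's hypotheses, the optimal asymptotic bound on the squared bias of additive composition is $\Phi$. One counting lemma, one estimate of means and the concavity inequality (9) prove it. The originally stated bound follows for weak collocations and is false for sufficiently strong ones.

These results concern the limiting model. Our estimates separate the main term from the errors only by a factor $\ln\ln n$, so they do not contradict TOI's measurements on finite corpora. It remains to be seen whether real strong collocations have enough tail dependence with their constituent words to stay well below the worst case.

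## Appendix A. Proof of Lemma 4

For $t\ge1$ put $r(t):=\langle f,f_t\rangle_*/I$, so that $r(1)=1$. Let $1\le t_1\le t_2$. By Tonelli's theorem and the substitution $v=tx$,

$$
I\bigl(r(t_2)-r(t_1)\bigr)
=\int_{t_1}^{t_2}\!\!\int_0^\infty\frac{f(x)}xf'(tx)\,dx\,dt
=\int_{t_1}^{t_2}\frac{dt}t\int_0^\infty\frac{f(v/t)}{v/t}f'(v)\,dv.
$$

Since $f(x)/x$ is decreasing, the last inner integral is at least $\int_0^\infty f(v)f'(v)\,dv/v$. This equals $I/2$ by integration by parts. Hence

$$
r(t_2)-r(t_1)\ge\tfrac12\ln(t_2/t_1).
\tag{11}
$$

A change of variables gives $\langle f_s,f_{s'}\rangle_*=sI\,r(s'/s)$ for $0<s\le s'$. Expanding $\|g\|_*^2$, we find

$$
4\Phi=6-4s_1r(1/s_1)-4s_2r(1/s_2)+2s_1r(s_2/s_1).
$$

By (11), $r(s_2/s_1)\le r(1/s_1)+\frac12\ln s_2$ and $r(1/s_j)\ge1-\frac12\ln s_j$. Applying these in that order,

$$
4\Phi\le6-2s_1-4s_2+s_1\ln s_1+(s_1+2s_2)\ln s_2.
$$

On the other hand, $4\Psi=6-6s_1-6s_2+2(s_1^2+s_2^2+s_1s_2)$. Subtracting,

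$$
4(\Psi-\Phi)\ge2s_2(s_2-1-\ln s_2)+s_1\bigl(2s_1-\ln s_1+2s_2-\ln s_2-4\bigr).
$$

Because $s_2-1-\ln s_2\ge0$, we may replace the leading factor $2s_2$ by $2s_1$. This gives the lemma. ∎

## References

Allen C, Hospedales T (2019). Analogies explained: towards understanding word embeddings. *Proceedings of ICML*, 223–231.

Arora S, Li Y, Liang Y, Ma T, Risteski A (2016). A latent variable model approach to PMI-based word embeddings. *Transactions of the ACL* 4:385–399.

Einmahl JHJ, de Haan L, Zhou C (2016). Statistics of heteroscedastic extremes. *Journal of the Royal Statistical Society B* 78(1):31–51.

Einmahl JHJ, He Y (2023). Extreme value inference for heterogeneous power law data. *Annals of Statistics* 51(3):1331–1356.

Gittens A, Achlioptas D, Mahoney MW (2017). Skip-Gram − Zipf + Uniform = Vector Additivity. *Proceedings of ACL*, 69–76.

Landauer TK, Dumais ST (1997). A solution to Plato's problem. *Psychological Review* 104(2):211–240.

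Mitchell J, Lapata M (2010). Composition in distributional models of semantics. *Cognitive Science* 34(8):1388–1429.

Naito M, Yokoi S, Kim G, Shimodaira H (2021). Revisiting additive compositionality: AND, OR and NOT operations with word embeddings. arXiv:2105.08585.

Nelsen RB (2006). *An Introduction to Copulas*, 2nd edn. Springer.

Resnick SI (2007). *Heavy-Tail Phenomena: Probabilistic and Statistical Modeling*. Springer.

Tian R, Okazaki N, Inui K (2017). The mechanism of additive composition. *Machine Learning* 106(7):1083–1130. arXiv:1511.08407.
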